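\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}

\title{The Size of Exact Local Classes for Sparse QCQPs\\
with Several Shared Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kojima, Kim and Arima certify exactness of the semidefinite programming (SDP)
relaxation of a sparse quadratically constrained quadratic program (QCQP) one
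clique at a time. We ask how far their parameter-independent local classes can
be enlarged. Consider a clique of a block-clique graph with $\ell$ nodes, of
which $t\ge2$ are shared with other cliques. We call a set of data matrices an
exact class if it contains the identity and every inequality-constrained local
SDP built from it is exact for all right-hand sides and consistency values. Its
size is its measure under the Gaussian orthogonal ensemble. The sign-pattern
class has size $2^{-\ell(\ell-1)/2}$. We prove that the largest possible size is
$\exp(-\Theta(t\ell))$. As $t\to\infty$, we determine the leading term of the
exponent, uniformly in $\ell$, and attain it with explicit classes. If also
$t=o(\ell)$, the largest size is $(4/5)^{(1+o(1))t\ell/2}$. The proof rests on a
description of the full-dimensional exact classes by inequalities on pairs of
shared nodes. This description also yields an extension of the convex local
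class to several shared nodes.
\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic program, exact SDP
relaxation, block-clique graph, sign-pattern condition, Gaussian measure,
relative entropy.

\medskip\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26, 60B20.

\section{Introduction}

A quadratically constrained quadratic program (QCQP) is a linear optimization
problem over positive semidefinite matrices of rank at most one. Dropping the
rank condition gives its semidefinite programming (SDP) relaxation \cite{Shor}.
The relaxation is called exact if it has an optimal solution of rank at most one
whenever it has an optimal solution. Since QCQPs are NP-hard, one would like
conditions for exactness that cover as much data as possible.

Known conditions are of several kinds. Some bound the number of constraints
\cite{Pataki}. Others examine the dual feasible set \cite{AFKY,BY,WK}. Convexity
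and the sign-pattern conditions of \cite{KK,SL} have a particularly convenient
form: each data matrix must lie in a fixed set, while the number of constraints
and their right-hand sides are arbitrary.

Conditions of this last form are the main building blocks in the local-to-global
framework of Kojima, Kim and Arima \cite{KKA}, which grew out of \cite{KKAsep}.
On a block-clique graph, the framework attaches to each maximal clique a local
sub-SDP, in which the diagonal entries at the shared nodes are prescribed. These
values and the local right-hand sides are not known in advance, so one wants
classes of data that are exact for all of them. The convex class of \cite{KKA}
allows at most one shared node \cite[Remark~4.2]{KKA}. With two or more shared
nodes, the sign-pattern class is the only parameter-independent class given
there, and it restricts every off-diagonal coefficient. Enlarging the list of
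local classes is proposed in \cite[Section~6]{KKA}.

This paper determines how much room there is. Let a clique have $\ell$ nodes, of
which $t\ge2$ are shared; the others are called private. We consider
parameter-independent classes that admit a ball constraint, that is, contain the
identity matrix. The size of a class is the probability that a Gaussian symmetric
matrix belongs to it. Let $V(\ell,t)$ be the supremum of these sizes. The
sign-pattern class gives $V(\ell,t)\ge2^{-\ell(\ell-1)/2}$, and we know of no
better published bound. Our main result, Theorem~\ref{th:main}, shows that
\[
V(\ell,t)=\exp(-\Theta(t\ell))\qquad(2\le t\le\ell).
\]
It also shows that $-\log V(\ell,t)$ is asymptotic, as $t\to\infty$, to the value
of an explicit minimization problem in four scalar variables. In particular,
\[
V(\ell,t)=(4/5)^{(1+o(1))\,t\ell/2}\qquad\text{if } t\to\infty\text{ and }t=o(\ell).
\]
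Thus the sign-pattern class is optimal on the logarithmic scale precisely when
almost all nodes are shared. For bounded $t$, its quadratic exponent can be made
linear, and no class does better than linear. We do not determine the constant
in the exponent for fixed $t$.

The proof has a structural part and a probabilistic part.
Theorem~\ref{th:fold} describes the full-dimensional classes by inequalities
attached to pairs of shared nodes. An entropy argument then bounds the probability
that all these inequalities hold, and a construction matches the bound. The
structural part also addresses the question left by \cite[Remark~4.2]{KKA}. The
convex class extends to several shared nodes through one linear matrix inequality
per pair, and these extensions cover every full-dimensional class that is
invariant under linear changes of the private variables
(Theorem~\ref{th:convex}).

Two other lines of work are related. The first asks how common exactness is. The
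region of exact objectives for fixed constraints is studied in \cite{CHS}, the
rank of the solution of a Gaussian SDP in \cite{AB}, and random QCQPs with
relatively few constraints in \cite{BY,WKgeo}. The quantity $V(\ell,t)$ governs
the opposite regime of many constraints, with exactness required for all
parameters (Corollary~\ref{co:random}).

The second line supplies ideas used in our proofs. Deducing exactness from the
rank of a dual slack matrix is standard \cite{AFKY,BY}. Our pairwise inequalities
are an inhomogeneous version of cross-positivity \cite{SV}, and the class in
Section~\ref{se:class} is modeled on the case of the second-order cone
\cite{SW}. The inequalities also resemble those that define Fitzpatrick functions
\cite{Fitz} and maximal quadratic-free sets \cite{MPS}.

Section~\ref{se:prelim} defines exact classes and their size.
Section~\ref{se:fold} contains the structural results, and
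Section~\ref{se:size} proves the main theorem. Examples follow in
Section~\ref{se:examples}, and open questions in Section~\ref{se:conclusion}.

\section{Local sub-SDPs and exact classes}\label{se:prelim}

We write $\Sym^\ell$ for the space of real symmetric matrices of order $\ell$,
with $\ip{A}{X}=\Tr(AX)$. The symbol $\|\cdot\|$ denotes the Euclidean or
Frobenius norm, $e_i$ is a coordinate vector, and $E_{ii}=e_ie_i^T$. Logarithms
are natural. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are
absolute.

\subsection{Exact classes}

Fix a clique $\{1,\ldots,\ell\}$ with shared nodes $1,\ldots,t$, where
$2\le t\le\ell$. Let $r=\ell-t$ and $N=\binom t2$. The indices $i,j$ always denote
shared nodes. The local sub-SDP of \cite[Section~4]{KKA} with inequality
constraints is
\begin{equation}\label{eq:sub}
\inf\left\{\ip{A_0}{Y}:\ Y\succeq0,\ \
\ip{A_k}{Y}\le\delta_k\ (k=1,\ldots,m),\ \
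Y_{ii}=U_{ii}\ (i=1,\ldots,t)\right\}.
\end{equation}
By \cite[Theorem~3.2(iii)]{KKA}, the SDP relaxation of a QCQP on a block-clique
graph is exact if the sub-SDP of each maximal clique is exact at the parameters
$(\delta,U)$ induced by an optimal solution of the relaxation.

\begin{definition}
A set $\KC\subseteq\Sym^\ell$ is an {\em exact class} if $I\in\KC$ and
sub-SDP~\eqref{eq:sub} is exact for every $m$, all $A_0,\ldots,A_m\in\KC$ and all
$(\delta,U)$.
\end{definition}

Both the convex and the sign-pattern classes contain $I$. Some requirement of this
kind is needed to exclude vacuous cases. If $r\ge1$ and all data lie in the
half-space $A_{\ell\ell}<0$, for instance, then \eqref{eq:sub} never has an optimal
solution.

\begin{lemma}\label{le:round}
\begin{description}
\item[(i)] A set $\KC$ containing $I$ is an exact class if and only if, for every
$Y\succeq0$, there is a $y\in\R^\ell$ such that
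\begin{equation}\label{eq:round}
y_i^2=Y_{ii}\ \ (i=1,\ldots,t),\qquad y^TAy\le\ip{A}{Y}\ \ (A\in\KC).
\end{equation}
\item[(ii)] If $m\ge1$, $A_m=I$ and \eqref{eq:sub} is exact for all $(\delta,U)$,
then $\{A_0,\ldots,A_m\}$ is an exact class.
\end{description}
\end{lemma}

\begin{proof}
Applying \eqref{eq:round} to an optimal solution proves the ``if'' part of (i).
For (ii), take $Y\succeq0$ and set $\delta_k=\ip{A_k}{Y}$ and $U_{ii}=Y_{ii}$. The
feasible set of \eqref{eq:sub} is compact and contains $Y$. Hence there is an
optimal solution $yy^T$, and $y$ satisfies \eqref{eq:round} for $A_0,\ldots,A_m$.
If $\KC$ is an exact class, the same argument solves \eqref{eq:round} for each
finite subset of $\KC$, with $\|y\|^2\le\Tr Y$. Compactness gives the ``only if''
part of (i).
\end{proof}

The {\em hull} of an exact class $\KC$ is the closed convex cone generated by
$\KC$ and $\pm E_{11},\ldots,\pm E_{tt}$. By Lemma~\ref{le:round}(i), it is again an
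exact class. We call $\KC$ {\em full-dimensional} if its hull has an interior
point. A {\em switching} changes the signs of some of the variables
$y_1,\ldots,y_t$. It maps exact classes to exact classes.

\subsection{The size of a class}

Let $\gamma$ be the Gaussian orthogonal ensemble, whose density is proportional to
$\exp(-\|A\|^2/4)$. The entries on and above the diagonal are independent, with
variance $2$ on the diagonal and $1$ elsewhere. The measure $\gamma$ is invariant
under switchings, and on cones it is the normalized solid angle. Define
\[
V(\ell,t)=\sup\{\gamma(\KC):\ \KC\text{ is a measurable exact class}\}.
\]
An exact class of positive measure is full-dimensional. The matrices with
nonpositive off-diagonal entries form an exact class \cite{KK}: in
\eqref{eq:round}, take the square roots of the diagonal of $Y$. This is the
sign-pattern class of a clique, up to signs of the variables, and its measure is
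$2^{-\binom\ell2}$.

\section{Exact classes via pairwise inequalities}\label{se:fold}

We partition each data matrix according to the shared and private nodes:
\[
A=\begin{pmatrix}M&B^T\\B&Q\end{pmatrix},\qquad
M\in\Sym^t,\quad B=(b_1,\ldots,b_t)\in\R^{r\times t},\quad Q\in\Sym^r .
\]

\subsection{A description of the full-dimensional classes}

For $i<j$ and $z,w\in\R^r$, put
\[
h_{ij}(z,w)=z^T(b_i-b_j)+w^T(b_i+b_j)+w^TQw-z^TQz .
\]
A {\em folding} is a family $f$ of maps $f_{ij}:\R^r\to\R^r$ $(i<j)$ with
$\|f_{ij}(z)\|\le\|z\|$ for all $z$. Continuity is not required. A folding defines
the closed convex cone
\[
\KC(f)=\left\{A\in\Sym^\ell:\ M_{ij}+h_{ij}(z,f_{ij}(z))\le0
\ \ (i<j,\ z\in\R^r)\right\},
\]
which contains $I$ and $\pm E_{11},\ldots,\pm E_{tt}$.

\begin{theorem}\label{th:fold}
Let $2\le t\le\ell$.
\begin{description}
\item[(i)] If $f$ is a folding and $\KC(f)$ has an interior point, then $\KC(f)$ is
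an exact class.
\item[(ii)] Every full-dimensional exact class is, after a switching, contained in
$\KC(f)$ for some Borel measurable folding $f$.
\end{description}
\end{theorem}

\begin{proof}
(i) Suppose that $A\in\KC(f)$ and $Q\succ0$. For $z=\frac12Q^{-1}(b_i-b_j)$ and
every $w$,
\[
h_{ij}(z,w)\ge\tfrac14(b_i-b_j)^TQ^{-1}(b_i-b_j)
-\tfrac14(b_i+b_j)^TQ^{-1}(b_i+b_j)=-b_i^TQ^{-1}b_j .
\]
Therefore
\begin{equation}\label{eq:schur}
M_{ij}\le b_i^TQ^{-1}b_j\qquad(i<j).
\end{equation}

We claim that every positive semidefinite interior point $A$ of $\KC(f)$ has rank
at least $\ell-1$. Suppose that $Qv=0$ for a unit vector $v$. Then $B^Tv=0$.
Replace $Q,b_1,b_2$ by $Q_\epsilon=Q+\epsilon^3I$, $b_1+\epsilon v$ and
$b_2-\epsilon v$. For small $\epsilon>0$ the new matrix lies in $\KC(f)$, so
\eqref{eq:schur} and $A\succeq0$ give
\[
M_{12}\le b_1^TQ_\epsilon^{-1}b_2-1/\epsilon\le\sqrt{M_{11}M_{22}}-1/\epsilon .
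\]
This fails as $\epsilon\to0$. Hence $Q\succ0$. Since $A$ is an interior point,
\eqref{eq:schur} is strict, so all off-diagonal entries of $M-B^TQ^{-1}B\succeq0$
are negative. The smallest eigenvalue of this matrix is simple by the
Perron--Frobenius theorem, and the claim follows.

Now let $Y$ be optimal for \eqref{eq:sub} with data in $\KC(f)$. Let $\mathcal A$
consist of $A_0,\ldots,A_m$, $I$ and the matrices $\pm E_{ii}$. Fix an interior
point $\bar A$ of $\KC(f)$. For $\epsilon>0$, let $X_\epsilon$ minimize
$\ip{\bar A}{X}$ subject to
\[
X\succeq0,\qquad\ip{A}{X}\le\ip{A}{Y}+\epsilon\quad(A\in\mathcal A).
\]
This problem is strictly feasible and has a compact feasible set. By duality,
there are $\lambda_A\ge0$ such that $S=\bar A+\sum_A\lambda_AA$ satisfies
$S\succeq0$ and $SX_\epsilon=0$. The matrix $S$ is an interior point of $\KC(f)$,
so $X_\epsilon$ has rank at most one. Any limit point of $X_\epsilon$ as
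$\epsilon\to0$ is an optimal solution of \eqref{eq:sub} of rank at most one.

(ii) We may assume that the class $\KC$ equals its hull. Let $\KC^*$ be its dual
cone. Since $I\in\KC$, there is an interior point $\bar A\succ0$. For $Y\succeq0$,
the set
\[
\Gamma(Y)=\{X\succeq0:\ Y-X\in\KC^*\}
\]
is convex and contains $Y$. Its members satisfy $\Tr X\le\Tr Y$ and
$X_{ii}=Y_{ii}$; in particular, it is compact.

Let $X$ minimize $\ip{\bar A}{\cdot}$ on $\Gamma(Y)$. Lemma~\ref{le:round} gives
$yy^T\in\Gamma(X)\subseteq\Gamma(Y)$. Since $\ip{\bar A}{\cdot}$ is positive on
$\KC^*\setminus\{0\}$, minimality forces $X=yy^T$. The midpoint of two minimizers
thus has rank at most one, so both are multiples of one matrix of rank one. They
have the same objective value and $\bar A\succ0$, so they coincide. Denote the
unique minimizer by $\rho(Y)$.

The map $\rho$ is continuous at every $Y\succ0$. To see this, let $Y_n\to Y$, and
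let $X$ be a limit point of the bounded sequence $\rho(Y_n)$. Then
$X\in\Gamma(Y)$. For $0<\tau<1$ and large $n$,
\[
(1-\tau)\rho(Y)+\tau Y+(Y_n-Y)\in\Gamma(Y_n).
\]
Letting $n\to\infty$ and then $\tau\to0$ gives
$\ip{\bar A}{X}\le\ip{\bar A}{\rho(Y)}$. Hence $X=\rho(Y)$.

For $Y\succ0$ we have $\rho(Y)_{1i}^2=Y_{11}Y_{ii}>0$. The positive definite cone
is connected, so the sign of $\rho(Y)_{1i}$ does not depend on $Y$. After a
switching, \eqref{eq:round} therefore has a solution with $y_i=\sqrt{Y_{ii}}$
$(i=1,\ldots,t)$ for every $Y\succ0$. By taking limits, the same holds for every
$Y\succeq0$.

Apply this to $Y=xx^T$, where $x=(e_i-e_j,-2z)\in\R^t\times\R^r$. The solution has
the form $y=(e_i+e_j,2w)$, and
\[
0\ge y^TAy-x^TAx=4\bigl(M_{ij}+h_{ij}(z,w)\bigr)\qquad(A\in\KC).
\]
The choice $A=I$ gives $\|w\|\le\|z\|$. The pairs $(z,w)$ satisfying these
inequalities form a closed set with a nonempty compact section for each $z$. The
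Kuratowski--Ryll-Nardzewski selection theorem provides a Borel choice
$w=f_{ij}(z)$.
\end{proof}

\subsection{Extensions of the convex class}

Convexity in the private variables does not depend on their coordinates.
Accordingly, we call a class {\em coordinate-free} if it is invariant under
$(M,B,Q)\mapsto(M,P^TB,P^TQP)$ for every nonsingular $P$. Given positive numbers
$\theta=(\theta_{ij})_{i<j}$, let $\CC_\theta$ be the set of matrices $A$ with
\[
\begin{pmatrix}
-4M_{ij}&(\theta_{ij}b_i-\theta_{ij}^{-1}b_j)^T\\[2pt]
\theta_{ij}b_i-\theta_{ij}^{-1}b_j&Q
\end{pmatrix}\succeq0\qquad(i<j).
\]

\begin{theorem}\label{th:convex}
Let $t\ge2$ and $r\ge1$. Each $\CC_\theta$ is a full-dimensional coordinate-free
exact class. Conversely, every such class is, after a switching, contained in some
$\CC_\theta$.
\end{theorem}

\begin{proof}
For a scalar $\kappa$, consider the condition
\begin{equation}\label{eq:kappa}
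M_{ij}+h_{ij}(z,\kappa z)
=M_{ij}+z^T\bigl((1+\kappa)b_i-(1-\kappa)b_j\bigr)-(1-\kappa^2)z^TQz\le0
\quad(z\in\R^r).
\end{equation}
If $|\kappa|<1$, the substitution $v=\sqrt{1-\kappa^2}\,z$ shows that
\eqref{eq:kappa} is the matrix inequality above with
$\theta_{ij}^2=(1+\kappa)/(1-\kappa)$. Thus $\CC_\theta=\KC(f)$ for a folding
$f_{ij}(z)=\kappa_{ij}z$. A matrix with $M_{ij}=-1$ $(i<j)$, $B=0$ and $Q=I$ is an
interior point, so Theorem~\ref{th:fold}(i) applies. Invariance is clear.

Conversely, Theorem~\ref{th:fold}(ii) places the switched class in some $\KC(f)$.
Fix $i<j$ and a unit vector $v$, and put $\kappa=v^Tf_{ij}(v)\in[-1,1]$. By
invariance, every member of the class satisfies
$M_{ij}+h_{ij}(Pv,Pf_{ij}(v))\le0$ for all nonsingular $P$, and hence for all $P$.
The choice $P=zv^T$ gives \eqref{eq:kappa}. If $\kappa=1$ or $\kappa=-1$, then $b_i$
or $b_j$, respectively, vanishes on the whole class. This contradicts
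full-dimensionality, so $|\kappa|<1$.
\end{proof}

These classes require $Q\succeq0$, an event of probability $3^{-(1+o(1))r^2/4}$ as
$r\to\infty$ \cite{BG,DM}. To remove the term of order $r^2$ from the exponent, a
class must therefore depend on the private coordinates.

\section{The size of the largest exact class}\label{se:size}

\subsection{A minimization problem in four variables}

For a standard normal variable $\xi$, define
\[
H(x)=-\log\Pr(\xi\ge x)\quad(x\in\R),\qquad
J(s)=\tfrac12(s-1-\log s)\quad(0<s\le1).
\]
The function $J$ is nonnegative and decreasing. The function $H$ is increasing and
convex, with $H'(x)\ge x$ and
\begin{equation}\label{eq:H}
\log2+x^2/2\le H(x)\le(x+1)^2/2+1\qquad(x\ge0).
\end{equation}
For $a,\beta,\mu\ge0$ and $0<s\le1$, put
\[
\Psi(a,\beta,\mu,s)=\frac{a^2}4+\frac{t\beta^2}2+\frac{t^2}2H(\mu)+t\,r\,J(s),
\]
and define
\begin{equation}\label{eq:F}
F(t,r)=\min\left\{\Psi(a,\beta,\mu,s):\ \beta+\sqrt{a\mu}\ge\sqrt{sr/2}\right\}.
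\end{equation}
The four terms are the costs of four changes to a Gaussian matrix. One private
diagonal entry is moved to $-a$, and the entries joining that node to the shared
nodes are moved to $-\beta$. The entries $M_{ij}$ are pushed below $-\mu$, and the
variance of the remaining entries of $B$ is reduced to $s$. We will show that no
other change is cheaper to leading order.

By \eqref{eq:H} and the inequality $a^2+t^2\mu^2\ge2ta\mu$,
\begin{equation}\label{eq:Psi}
\Psi(a,\beta,\mu,s)\ge\frac{t^2}2\log2+\frac t4\bigl(\beta+\sqrt{a\mu}\bigr)^2
+t\,r\,J(s).
\end{equation}

\begin{lemma}\label{le:F}
\begin{description}
\item[(i)] $\frac{tr}2\log\frac54\le F(t,r)-\frac{t^2}2\log2\le\frac{tr}2\log\frac32$.
In particular, $F(t,r)=\Theta(t\ell)$ and $F(t,r)\le\frac{t\ell}2\log2$.
\item[(ii)] $F(t,r)=\frac{tr}2\log\frac54+O(t\sqrt{t\ell})$.
\item[(iii)] Problem~\eqref{eq:F} has a minimizer with $\beta\ge\sqrt{sr/8}$.
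\end{description}
\end{lemma}

\begin{proof}
The lower bound in (i) follows from \eqref{eq:Psi}, because $s/8+J(s)$ has minimum
value $\frac12\log\frac54$, at $s=4/5$. For the upper bound, take $a=\mu=0$,
$s=2/3$ and $\beta^2=r/3$. For (ii), take $s=4/5$, $\beta^2=r/10$,
$\mu^2=r/(10t)$ and $a=t\mu$, and use \eqref{eq:H} and (i).

For (iii), suppose that a minimizer has $\beta=\tau\sqrt{a\mu}$ with $\tau<1$. The
point $(\tau a,\sqrt{a\mu},\tau\mu,s)$ is feasible. Since $H'(x)\ge x$, passing to
this point changes $\Psi$ by at most
\[
(1-\tau^2)\left(\frac{ta\mu}2-\frac{a^2}4-\frac{t^2\mu^2}4\right)\le0 .
\]
Hence some minimizer has $\beta\ge\sqrt{a\mu}$, and the constraint gives (iii).
\end{proof}

\subsection{A bound for every exact class}

Let $D(\cdot\,\|\,\cdot)$ denote relative entropy. We use its chain rule and the
following standard facts; see \cite{CT} for background on (a)--(c).
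\begin{description}
\item[(a)] If $\nu$ is concentrated on a set $S$, then
$D(\nu\|\nu_0)\ge-\log\nu_0(S)$.
\item[(b)] If $\nu$ has mean $\bar x$, then
$D(\nu\|\mathcal N(0,\sigma^2I))\ge\|\bar x\|^2/(2\sigma^2)$.
\item[(c)] Relative entropy with respect to a product measure is at least the sum
of the relative entropies of the marginals.
\item[(d)] A standard Gaussian vector conditioned on a convex set of positive
measure satisfies $\operatorname{Var}\varphi\le\E\|\nabla\varphi\|^2$ for every
polynomial $\varphi$. This is a case of the Brascamp--Lieb inequality \cite{BL}.
\end{description}

\begin{theorem}\label{th:upper}
For $2\le t\le\ell$, we have
$-\log V(\ell,t)\ge\max\{F(t,r)-14\ell,\ t\ell/1024\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:fold}(ii), it suffices to bound $L=-\log\gamma(\KC(f))$ for a
Borel folding $f$ with $L<\infty$. The choice $z=0$ shows that $M_{ij}\le0$
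$(i<j)$ on $\KC(f)$. Thus $L\ge N\log2$, which settles the case $r=0$. Assume
$r\ge1$.

Let $A$ have the law $\gamma$ conditioned on $\KC(f)$. Its relative entropy with
respect to $\gamma$ is $L$. The chain rule gives
\[
L=L_B+L_Q+L_M,
\]
where the terms are the expected relative entropies of the laws of $B$, of $Q$
given $B$, and of $M$ given $(B,Q)$, with respect to the corresponding marginals of
$\gamma$. Write $\av$ for the average over the $N$ pairs $i<j$. Put
\[
\tilde B=B-\E B=(\tilde b_1,\ldots,\tilde b_t),\qquad
\Delta_{ij}=\tilde b_i-\tilde b_j .
\]
Define nonnegative numbers $a,\beta,\mu,s$ by
\[
\frac{a^2}4=L_Q,\quad
4\beta^2=\av\E\bigl\|\E[b_i+b_j\mid\Delta_{ij}]\bigr\|^2,\quad
NH(\mu)=L_M,\quad
s=\frac{\E\|\tilde B\|^2}{t\,r}.
\]
Here $\mu\ge0$ exists because $L_M\ge N\log2$ by (a), and $0<s\le1$ by (d). We show
that $L$ is nearly at least $\Psi(a,\beta,\mu,s)$, and that this point is nearly
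feasible for \eqref{eq:F}.

\medskip\noindent{\em Step 1: the objective.}
Comparing the Gaussian densities with variances $1$ and $s$ gives the identity
\[
L_B=\tfrac12\|\E B\|^2+t\,r\,J(s)+D\bigl(\tilde B\,\|\,\mathcal N(0,sI)\bigr).
\]
The first term is at least $\frac t8\av\|\E(b_i+b_j)\|^2$. For the last term, apply
(c) to $\lfloor t/2\rfloor$ disjoint pairs of columns, and average over all such
choices. This gives
\[
D\bigl(\tilde B\,\|\,\mathcal N(0,sI)\bigr)\ge
\frac{t-1}2\av D\bigl((\tilde b_i,\tilde b_j)\,\|\,\mathcal N(0,sI)\bigr).
\]
Under $\mathcal N(0,sI)$, the sum and the difference of two columns are
independent, each with law $\mathcal N(0,2sI)$. The chain rule, (b) and $s\le1$
yield
\[
D\bigl((\tilde b_i,\tilde b_j)\,\|\,\mathcal N(0,sI)\bigr)\ge
\tfrac14\E\bigl\|\E[\tilde b_i+\tilde b_j\mid\Delta_{ij}]\bigr\|^2 .
\]
Since $\tilde b_i+\tilde b_j$ has mean zero,
\[
4\beta^2=\av\|\E(b_i+b_j)\|^2
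+\av\E\bigl\|\E[\tilde b_i+\tilde b_j\mid\Delta_{ij}]\bigr\|^2 .
\]
It follows that $L_B\ge\frac{t-1}2\beta^2+t\,r\,J(s)$. Therefore
\begin{equation}\label{eq:cost}
L\ge(1-1/t)\,\Psi(a,\beta,\mu,s).
\end{equation}

\medskip\noindent{\em Step 2: second moments.}
With $\mathbf 1\in\R^t$ the vector of ones, let
\[
W=\av\Delta_{ij}\Delta_{ij}^T
=\frac1N\left(t\tilde B\tilde B^T-\tilde B\mathbf 1\mathbf 1^T\tilde B^T\right),
\qquad\text{so that}\qquad 0\preceq W\preceq\frac2{t-1}\tilde B\tilde B^T .
\]
Fact (d) gives
\[
\E\tilde B^T\tilde B\preceq rI,\qquad
\operatorname{Var}\|\tilde B\|^2\le4tr,\qquad
\operatorname{Var}(\tilde b_i^T\tilde b_j)\le4r\quad(1\le i,j\le t).
\]
Hence $\E\|\tilde B\mathbf 1\|^2\le tr$, $\E\|\tilde B\|^4\le(trs)^2+4tr$ and
$\E\|\tilde B^T\tilde B\|^2\le tr^2+4t^2r$. Set
\[
\epsilon=\frac1t+\frac1r,\qquad\omega=\frac{2tr}{t-1}\ge2r,\qquad
\Lambda=\omega\sqrt{s^2+6\epsilon}.
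\]
The preceding estimates imply
\begin{equation}\label{eq:W}
\E\Tr W\ge\omega(s-1/t),\qquad\E\bigl[(\Tr W)^2+\|W\|^2\bigr]\le\Lambda^2 .
\end{equation}
In particular, $\E\Tr W\le\Lambda$.

\medskip\noindent{\em Step 3: the constraint.}
Fix $\eta>0$, and let $z_{ij}=\eta\Delta_{ij}$ and $w_{ij}=f_{ij}(z_{ij})$. The
numbers $\hat h_{ij}=h_{ij}(z_{ij},w_{ij})$ depend only on $(B,Q)$, and
$M_{ij}\le-\hat h_{ij}$ for all $i<j$. By (a) and Jensen's inequality,
\[
NH(\mu)=L_M\ge\sum_{i<j}\E H(\hat h_{ij})\ge NH(\av\E\hat h_{ij}).
\]
Thus $\mu\ge\av\E\hat h_{ij}$. We estimate the three parts of this average.

First, $\Delta_{ij}$ has mean zero, so
\[
\av\E\,z_{ij}^T(b_i-b_j)=\eta\,\E\Tr W\ge\eta\,\omega(s-1/t).
\]
Second, $w_{ij}$ is a function of $\Delta_{ij}$ alone, and
$\|w_{ij}\|\le\eta\|\Delta_{ij}\|$. Conditioning on $\Delta_{ij}$ and using the
Cauchy--Schwarz inequality, we get
\[
\av\E\,w_{ij}^T(b_i+b_j)\ge-2\beta\eta\sqrt\Lambda .
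\]
Third, $Z=\av w_{ij}w_{ij}^T$ is a function of $B$ with $Z\succeq0$ and
$\Tr Z\le\eta^2\Tr W$. Since $\ip{Z}{W}\ge0$, \eqref{eq:W} gives
$\E\|Z-\eta^2W\|^2\le\eta^4\Lambda^2$. Fact (b), with $\sigma^2=2$ in the Frobenius
norm, gives $\E\|\E[Q\mid B]\|^2\le a^2$. Hence
\[
\av\E\bigl(w_{ij}^TQw_{ij}-z_{ij}^TQz_{ij}\bigr)
=\E\ip{\E[Q\mid B]}{Z-\eta^2W}\ge-a\eta^2\Lambda .
\]
With $x=\eta\sqrt\Lambda$, the three estimates show that
$\mu/x+2\beta+ax\ge\omega(s-1/t)/\sqrt\Lambda$ for all $x>0$. Taking the infimum
over $x$ and using $\omega\ge2r$, we obtain
\begin{equation}\label{eq:near}
\beta+\sqrt{a\mu}\ge\sqrt{\frac r2}\;\frac{s-1/t}{(s^2+6\epsilon)^{1/4}} .
\end{equation}
(The inequality is trivial if $s\le1/t$.)

\medskip\noindent{\em Step 4: conclusion.}
If $s<1/4$, then $J(s)>\frac12\log\frac32$, so $\Psi\ge F(t,r)$ by \eqref{eq:Psi}
and Lemma~\ref{le:F}(i). If $s\ge1/4$, the last fraction in \eqref{eq:near} is at
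least $\sqrt s\,(1+96\epsilon)^{-1/4}-2/t\ge\sqrt s-26\epsilon$. Put
$\beta'=\max\{\beta,\sqrt{sr/2}-\sqrt{a\mu}\}$. Then $(a,\beta',\mu,s)$ is feasible
for \eqref{eq:F}, and $\beta'^2-\beta^2\le2\beta'(\beta'-\beta)\le26\epsilon r$.
Since $\epsilon tr=\ell$, we have $\Psi\ge F(t,r)-13\ell$ in both cases. Now
\eqref{eq:cost} and $F(t,r)\le t\ell$ give $L\ge F(t,r)-14\ell$.

For the other bound, note that $J(s)>1/512$ if $s\le3/4$. If $s>3/4$, the last
fraction in \eqref{eq:near} is at least $1/8$, because $t\ge2$ and
$\epsilon\le3/2$. In both cases \eqref{eq:Psi} gives $\Psi\ge t\ell/512$, and
\eqref{eq:cost} gives $L\ge t\ell/1024$.
\end{proof}

\subsection{A class that matches the bound}\label{se:class}

Let $r\ge2$. We single out the first private node and write
\[
b_i=\begin{pmatrix}g_i\\d_i\end{pmatrix},\qquad
Q=\begin{pmatrix}q&c^T\\c&R\end{pmatrix},\qquad
\alpha=\lambda_{\min}(R)-q-6\|c\|,
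\]
where $g_i$ and $q$ are scalars. Let $\LC$ be the set of matrices $A$ such that
\begin{align}
&\alpha\ge0,\qquad M_{ij}\le0&&(i<j),\label{eq:L1}\\
&\|d_i\|\le-3g_i&&(i=1,\ldots,t),\label{eq:L2}\\
&\|d_i-d_j\|\le2\sqrt{g_ig_j}+2\sqrt{-\alpha M_{ij}}&&(i<j).\label{eq:L3}
\end{align}
Membership is tested for each data matrix separately, with one eigenvalue
computation. No sign is prescribed in the last $r-1$ rows and columns.

\begin{theorem}\label{th:class}
Let $t\ge2$ and $r\ge2$.
\begin{description}
\item[(i)] $\LC$ is an exact class.
\item[(ii)] If $r\ge1+128\log t$, then
$-\log\gamma(\LC)\le F(t,r)+O(\ell\sqrt{t\log t})$.
\end{description}
\end{theorem}

\begin{proof}
(i) The set $\LC$ contains $I$. The matrix with $q=g_i=M_{ij}=-1$ and all other
entries zero is an interior point. By Theorem~\ref{th:fold}(i), it suffices to find
a folding $f$ with $\LC\subseteq\KC(f)$. For $z=(\zeta,u)\in\R\times\R^{r-1}$,
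define
\[
w=f_{ij}(z)=
\begin{cases}
\operatorname{sign}(\zeta)\,z&\text{if }3\|u\|\le|\zeta|,\\
(\|z\|,0)&\text{if }3\|u\|>|\zeta|.
\end{cases}
\]
Let $A\in\LC$. In the first case, $h_{ij}(z,w)$ equals $2w^Tb_i$ or $2w^Tb_j$. By
\eqref{eq:L2}, $w^Tb_i\le|\zeta|g_i+\|u\|\|d_i\|\le0$, and likewise for $j$. Hence
$M_{ij}+h_{ij}(z,w)\le0$.

In the second case,
\[
w^TQw-z^TQz=q\|u\|^2-2\zeta c^Tu-u^TRu\le-\alpha\|u\|^2 .
\]
Moreover, $g_i,g_j\le0$ and $(\|z\|+\zeta)(\|z\|-\zeta)=\|u\|^2$. The
arithmetic--geometric mean inequality and \eqref{eq:L3} give
\begin{align*}
z^T(b_i-b_j)+w^T(b_i+b_j)
&=(\|z\|+\zeta)g_i+(\|z\|-\zeta)g_j+u^T(d_i-d_j)\\
&\le\|u\|\left(\|d_i-d_j\|-2\sqrt{g_ig_j}\right)\\
&\le2\|u\|\sqrt{-\alpha M_{ij}}\ \le\ \alpha\|u\|^2-M_{ij}.
\end{align*}
Adding the two estimates gives $M_{ij}+h_{ij}(z,w)\le0$.

(ii) Take the minimizer $(a,\beta,\mu,s)$ from Lemma~\ref{le:F}(iii). Since
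$F(t,r)\le t\ell/2$, we have $a\le\sqrt{2t\ell}$ and $\beta\le\sqrt\ell$. Consider
four events, which are independent under $\gamma$:
\begin{align*}
\mathcal E_1&:\ \alpha\ge a,&
\mathcal E_2&:\ g_i\le-\beta\ \text{ for all }i,\\
\mathcal E_3&:\ M_{ij}\le-\mu\ \text{ for all }i<j,&
\mathcal E_4&:\ \|d_i\|^2\le sr,\ \ \|d_i-d_j\|^2\le2sr\ \text{ for all }i,j.
\end{align*}
Together they imply \eqref{eq:L1}--\eqref{eq:L3}, because $3\beta\ge\sqrt{sr}$ and
$2\beta+2\sqrt{a\mu}\ge\sqrt{2sr}$.

The expected spectral norm of $R$ and the expectation of $\|c\|$ are $O(\sqrt r)$.
So there is a constant $c_0$ such that $\lambda_{\min}(R)-6\|c\|\ge-c_0\sqrt r$ with
probability at least $1/2$. If also $q\le-a-c_0\sqrt r$, then $\mathcal E_1$ holds.
The variance of $q$ is $2$, so \eqref{eq:H} gives
\[
-\log\gamma(\mathcal E_1)\le\frac{a^2}4+O(\ell\sqrt t),\quad
-\log\gamma(\mathcal E_2)\le\frac{t\beta^2}2+O(t\sqrt\ell),\quad
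-\log\gamma(\mathcal E_3)\le\frac{t^2}2H(\mu).
\]

For $\mathcal E_4$, put $r'=r-1$, $\epsilon=\sqrt{32\log t/r'}\le1/2$ and
$s'=s/(1+\epsilon)$. Temporarily let the $d_i$ be independent with law
$\mathcal N(0,s'I)$. The standard bound
$\Pr(|\chi^2_{r'}/r'-1|>\epsilon)\le2e^{-r'\epsilon^2/8}=2t^{-4}$ applies to each of
the at most $t^2$ vectors $d_i$ and $d_i-d_j$, after scaling. Hence, with probability
at least $1/2$, the event $\mathcal E_4$ holds and
$\|d_i\|^2\ge(1-\epsilon)s'r'$ for all $i$. On this set, the logarithm of the ratio
of the standard Gaussian density to the temporary density is
\[
\frac{tr'}2\log s'+\frac{1-s'}{2s'}\sum_i\|d_i\|^2
\ \ge\ \frac{tr'}2\bigl(\log s'+(1-\epsilon)(1-s')\bigr)
\ \ge\ -tr'\bigl(J(s)+\epsilon\bigr).
\]
Therefore $-\log\gamma(\mathcal E_4)\le t\,r\,J(s)+O(t\sqrt{r\log t})$. Summing the
four estimates proves (ii).
\end{proof}

\subsection{The main theorem}

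\begin{theorem}\label{th:main}
Let $2\le t\le\ell$ and $r=\ell-t$.
\begin{description}
\item[(i)] $F(t,r)-14\ell\le-\log V(\ell,t)\le F(t,r)+O(\ell\sqrt{t\log t})$.
\item[(ii)] $-\log V(\ell,t)=\Theta(t\ell)$.
\item[(iii)] If $t\to\infty$, then $-\log V(\ell,t)=(1+o(1))F(t,r)$, uniformly in
$\ell\ge t$. If also $t=o(\ell)$, then $V(\ell,t)=(4/5)^{(1+o(1))t\ell/2}$.
\item[(iv)] As $\ell\to\infty$, we have
$-\log V(\ell,t)=(1+o(1))\binom\ell2\log2$ if and only if $r=o(\ell)$.
\end{description}
\end{theorem}

\begin{proof}
The first inequality in (i) is contained in Theorem~\ref{th:upper}. The second
follows from Theorem~\ref{th:class} if $r\ge1+128\log t$. Otherwise the
sign-pattern class gives
\[
-\log V(\ell,t)\le\frac{\ell^2}2\log2\le\frac{t^2}2\log2+r\ell
\le F(t,r)+O(\ell\log t).
\]
Assertion (ii) follows from (i), Lemma~\ref{le:F}(i) and the bound $t\ell/1024$ in
Theorem~\ref{th:upper}. Assertion (iii) follows from (i) and
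Lemma~\ref{le:F}(i), (ii). For (iv), the errors in (i) are $o(\ell^2)$, and
$\frac{t^2}2\log2\le F(t,r)\le\frac{t\ell}2\log2$.
\end{proof}

A sufficient condition for exactness might examine $A_0,\ldots,A_m$ jointly, and so
not be given by a fixed class. The next corollary shows that this does not improve
the exponential rate when the number of constraints grows.

\begin{corollary}\label{co:random}
Fix $2\le t\le\ell$. Let $A_0,\ldots,A_{m-1}$ be independent with law $\gamma$, and
let $A_m=I$. Let $\pi_m$ be the probability that \eqref{eq:sub} is exact for all
$(\delta,U)$. Then $\pi_m^{1/m}\to V(\ell,t)$ as $m\to\infty$.
\end{corollary}

\begin{proof}
The event is semialgebraic, hence measurable, and clearly $\pi_m\ge V(\ell,t)^m$.
On this event, Lemma~\ref{le:round} shows that the samples lie in a closed convex
exact class $\KC$, so $\gamma(\KC)\le V(\ell,t)$. The Gaussian surface area of a
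convex set is bounded in terms of the dimension alone \cite{Ball}. Hence the
$\epsilon$-neighborhood of $\KC$ has measure at most $V(\ell,t)+c_\ell\epsilon$,
where $c_\ell$ depends only on $\ell$.

Partition a ball of measure at least $1-\epsilon$ into finitely many Borel cells of
diameter at most $\epsilon$. All samples lie in the union of the exterior of the
ball and the cells that meet $\KC$. This union has measure at most
$V(\ell,t)+(c_\ell+1)\epsilon$, and the number of possible unions does not depend on
$m$. A union bound gives $\limsup\pi_m^{1/m}\le V(\ell,t)+(c_\ell+1)\epsilon$ for
every $\epsilon>0$.
\end{proof}

\section{Examples}\label{se:examples}

We first exhibit concrete data in $\LC$, and then use $\LC$ in a sparse QCQP.

\begin{example}
Let $\ell=7$ and $t=2$. Suppose that every data matrix is, up to adding a multiple
of $I$, of the form
\[
\begin{pmatrix}
*&M_{12}&g_1&d_1^T\\
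M_{12}&*&g_2&d_2^T\\
g_1&g_2&q&c^T\\
d_1&d_2&c&R
\end{pmatrix},\qquad M_{12}\le0,\quad g_1,g_2\le-2,\quad q\le-16 .
\]
Here the entries $*$ are arbitrary, and all entries in the last four rows lie in
$[-1,1]$. Then $\|c\|,\|d_1\|,\|d_2\|\le2$ and $\lambda_{\min}(R)\ge-4$. So
$\alpha\ge0$ and $\|d_1-d_2\|\le4\le2\sqrt{g_1g_2}$, and the matrix lies in $\LC$.
Sub-SDP~\eqref{eq:sub} is therefore exact for any number of such constraints and
all $(\delta,U)$. The blocks $Q$ may be indefinite. Of the $21$ off-diagonal
coefficients, $18$ may change sign freely from one constraint to the next.
\end{example}

\begin{example}
Consider a chain of $\hat p\ge3$ cliques of order $\ell\ge100$. Consecutive cliques
have one common node, and other pairs are disjoint, so there are
$n=\hat p(\ell-1)+1$ variables. In each end clique, declare one more node to be
shared. This is harmless: by Lemma~\ref{le:round}(i), an exact class remains exact
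when fewer diagonal entries are prescribed.

Suppose that all constraints have the form $\ip{A_k}{X}\le\delta_k$, and that every
clique submatrix of every data matrix lies in $\LC$ with $t=2$. The diagonal entries
at shared nodes do not occur in \eqref{eq:L1}--\eqref{eq:L3}, so they may be split
between cliques in any way. By \cite[Theorem~3.2(iii)]{KKA}, the SDP relaxation is
exact for every right-hand side.

For a Gaussian matrix with this sparsity pattern, the conditions on different
cliques are independent. They all hold with probability
$\gamma(\LC)^{\hat p}=e^{-O(n)}$. Any assignment of the convex and sign-pattern
classes of \cite{KKA} to the cliques has probability $e^{-\Omega(n\ell)}$. Applying
Theorem~\ref{th:main}(ii) to the hulls of the classes on the $\hat p-2$ inner
cliques shows that no assignment of exact classes has probability greater than
$e^{-\Omega(n)}$.
\end{example}

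\section{Concluding remarks}\label{se:conclusion}

For cliques with at least two shared nodes, we have found the order of the exponent
of the largest parameter-independent class that admits a ball constraint, and its
leading term when the number of shared nodes grows. The sign-pattern condition
spends one bit on each off-diagonal coefficient. When $t\to\infty$ and $t=o(\ell)$,
the least possible total is asymptotically $\frac12\log_2\frac54\approx0.161$ bit
for each pair of a shared node and a private node. Pairs of private nodes add no
term of order $r^2$.

The constant in the exponent remains open for each fixed $t\ge2$. In that regime
the spectrum of $R$ is of the same order as the distinguished entry $q$, and our
estimates do not resolve their interaction. Our bounds also say nothing about
parameter-dependent certificates such as those of \cite[Section~4.3]{KKA}. It would
be interesting to know how much larger a class can be when the other cliques
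confine the parameters $(\delta,U)$ to a known region.

\begin{thebibliography}{99}\small

\bibitem{AB} D. Amelunxen and P. B\"urgisser. Intrinsic volumes of symmetric cones
and applications in convex programming. {\em Math. Program.} 149 (2015), 105--130.

\bibitem{AFKY} G. Azuma, M. Fukuda, S. Kim and M. Yamashita. Exact SDP relaxations
of quadratically constrained quadratic programs with forest structures.
{\em J. Global Optim.} 82 (2022), 243--262.

\bibitem{Ball} K. Ball. The reverse isoperimetric problem for Gaussian measure.
{\em Discrete Comput. Geom.} 10 (1993), 411--420.

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and
Voiculescu's non-commutative entropy. {\em Probab. Theory Related Fields} 108
(1997), 517--542.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions,
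and with an application to the diffusion equation. {\em J. Funct. Anal.} 22 (1976),
366--389.

\bibitem{BY} S. Burer and Y. Ye. Exact semidefinite formulations for a class of
(random and non-random) nonconvex quadratic programs. {\em Math. Program.} 181
(2020), 1--17.

\bibitem{CHS} D. Cifuentes, C. Harris and B. Sturmfels. The geometry of
SDP-exactness in quadratic optimization. {\em Math. Program.} 182 (2020), 399--428.

\bibitem{CT} T. M. Cover and J. A. Thomas. {\em Elements of Information Theory},
2nd ed. Wiley, 2006.

\bibitem{DM} D. S. Dean and S. N. Majumdar. Extreme value statistics of eigenvalues
of Gaussian random matrices. {\em Phys. Rev. E} 77 (2008), 041108.

\bibitem{Fitz} S. Fitzpatrick. Representing monotone operators by convex functions.
{\em Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{KK} S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic
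optimization problems via SDP and SOCP relaxations. {\em Comput. Optim. Appl.} 26
(2003), 143--154.

\bibitem{KKAsep} M. Kojima, S. Kim and N. Arima. Separable QCQPs and their exact SDP
relaxations. arXiv:2604.02968, 2026.

\bibitem{KKA} M. Kojima, S. Kim and N. Arima. Local-to-global exactness of SDP
relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

\bibitem{MPS} G. Mu\~noz, J. Paat and F. Serrano. A characterization of maximal
homogeneous-quadratic-free sets. {\em Math. Program.} 210 (2025).

\bibitem{Pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs
and the multiplicity of optimal eigenvalues. {\em Math. Oper. Res.} 23 (1998),
339--358.

\bibitem{SV} H. Schneider and M. Vidyasagar. Cross-positive matrices.
{\em SIAM J. Numer. Anal.} 7 (1970), 508--519.

\bibitem{Shor} N. Z. Shor. Quadratic optimization problems.
{\em Soviet J. Comput. Systems Sci.} 25 (1987), 1--11.

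\bibitem{SL} S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for
nonlinear optimization problems with underlying graph structure.
{\em SIAM J. Optim.} 24 (2014), 1746--1778.

\bibitem{SW} R. J. Stern and H. Wolkowicz. Exponential nonnegativity on the ice
cream cone. {\em SIAM J. Matrix Anal. Appl.} 12 (1991), 160--165.

\bibitem{WKgeo} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan. A geometric view of SDP
exactness in QCQPs and its applications. arXiv:2011.07155, 2020.

\bibitem{WK} A. L. Wang and F. K{\i}l{\i}n\c{c}-Karzan. On the tightness of SDP
relaxations of QCQPs. {\em Math. Program.} 193 (2022), 33--73.

\end{thebibliography}
\end{document}
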